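# The Limits of Graphical Pruning in the Search for Actual Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far Hopkins's search strategies for the original Halpern–Pearl definition of actual cause can be improved by pruning based on the causal network. We give one new admissible pruning rule and prove it optimal: over arbitrary finite domains, no admissible rule that looks only at the paths from cause to effect can discard more. We also address Hopkins's question about the size of the intervention-proving search tree. With $c\ge2$ values and at most $k\ge2$ parents per variable, the $k$th power of its worst-case exponential growth rate lies between $(c+1)^k-c^k$ and $(c+1)^k-c^k+1$. For $c\ge3$, the lower bound applies to every search that chooses its candidates from the network and the domains alone. No complexity-theoretic assumption is used.

## Introduction

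Deciding whether one event is an actual cause of another, in the sense of (Halpern & Pearl 2001), is $\Sigma_2^P$-complete (Eiter & Lukasiewicz 2002). (Hopkins 2002) attacks the problem with two nested searches, one for a contingency $\mathbf w$ and one for a set $\mathbf Z$ that refutes it. Both are pruned by reasoning about blocked paths in the causal network. That paper also introduces the intervention-proving algorithm IP, and leaves open how its worst case compares with the $(c+1)^N$ candidates of brute force on $N$ variables with $c$ values.

Further reductions have appeared since. (Halpern & Pearl 2005, Prop. A.2) confine the active causal process to paths from cause to effect. (Eiter & Lukasiewicz 2006) extend the removal of irrelevant variables and identify tractable networks. For Halpern's modified definition, (Woydt et al. 2026) derive a sufficient family of interventions from the network, and (Strobel, Azeem, & Leue 2026) prune by propagating bounds through the equations. These results show that certain candidates may be skipped. We know of no earlier characterization of the candidates that must be kept.

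This paper gives one for the original definition. A contingency may be skipped unless, among the variables it leaves on open paths from cause to effect, the children of the cause and their ancestors form a connected graph once the cause is removed. Over arbitrary finite domains, no rule based only on the cause-to-effect paths can skip more. In the same sense, the search for $\mathbf Z$ cannot be pruned beyond discarding blocked variables. We then fix the domain size and the number of parents, and obtain nearly matching bounds on the growth rate of IP.

## Formal Description of the Problem

We work in a *causal world*: a finite recursive causal model with finite domains, whose exogenous variables have been given values. Its *network* $G$ has a node for each endogenous variable, and an edge $U\to V$ exactly when the equation for $V$ depends nontrivially on $U$. Paths are directed, and each variable is its own ancestor and descendant. A variable's *actual value* is its value under no intervention. To *restore* a variable is to fix it at that value.

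Let $X\ne Y$ have actual values $x$ and $y$. A *contingency* is an assignment $\mathbf w$ to a set $\mathbf W$ of variables other than $X$. Subscripts denote interventions.

**Definition 1** *A contingency $\mathbf w$ is a* witness *if:*

- *AC2(a): $Y_{x'\mathbf w}\ne y$ for some value $x'$ of $X$.*
- *AC2(b): $Y_{x\mathbf w}=y$.*
- *AC2(c): $Y_{x\mathbf w\mathbf z}=y$ for every set $\mathbf Z$ disjoint from $\mathbf W\cup\{X\}$, where $\mathbf z$ is the actual value of $\mathbf Z$.*

*$X=x$ is an* actual cause *of $Y=y$, written $x\propto y$, if a witness exists.*

For a given $\mathbf w$, we call the solutions of the model under $x'\mathbf w$ and $x\mathbf w$ the *$x'$-run* and the *$x$-run*. A witness never fixes $Y$.

A variable is *on-path* if it lies on a path from $X$ to $Y$, and *off-path* otherwise.

**Definition 2** *A set $\mathbf A\supseteq\{X,Y\}$ is* active *if each member lies on a path from $X$ to $Y$ inside $\mathbf A$.*

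- *The* inputs *of $V\in\mathbf A\setminus\{X\}$ are its parents in $\mathbf A\setminus\{X\}$. Its* side parents *are its parents outside $\mathbf A$.*
- *The* boundary *$\partial\mathbf A$ is the set of all side parents.*
- *The* head *of $\mathbf A$ is the set of variables in $\mathbf A\setminus\{X\}$ that have a path inside $\mathbf A$, possibly of length zero, to a child of $X$.*

*The head is* connected *if the subgraph it induces is connected when directions are ignored.*

The active set of a contingency consists of the variables on paths from $X$ to $Y$ that avoid $\mathbf W$, provided there is such a path. An assignment to $\partial\mathbf A$ has active set $\mathbf A$. We call such contingencies *canonical*.

**Example** In the Desert Traveler story, as modeled in (Hopkins 2002), a shot $X$ affects dehydration $D$ and the intake of poison $C$, and both affect death $Y$. There are three active sets. Their heads are $\{D\}$, $\{C\}$ and $\{C,D\}$, and the last is disconnected.

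The next lemma is essentially contained in Theorems 5, 6 and 12 of (Hopkins 2002).

**Lemma 3** *Every witness has an active set, and some canonical witness has the same active set.*

**Proof** AC2(a) and (b) require a path from $X$ to $Y$ avoiding $\mathbf W$, so the active set $\mathbf A$ exists. A variable in $\partial\mathbf A\setminus\mathbf W$ cannot be reached from $\mathbf A$ by a path avoiding $\mathbf W$, since it would then belong to $\mathbf A$. Hence the values of $\partial\mathbf A$ under $\mathbf w$ are unaffected by setting $X$ or restoring members of $\mathbf A$.

Replace $\mathbf w$ by the assignment of these values to $\partial\mathbf A$. The variables of $\mathbf A$ respond as before to $X$ and to restorations inside $\mathbf A$. Restorations elsewhere cannot reach them. ∎

**Definition 4** *A* pruning rule *assigns a family of active sets to each network with designated $X$ and $Y$. It is* admissible *if every causal world with $x\propto y$ has a witness whose active set is in the family. It is* path-based *if the family depends only on the subnetwork induced by the on-path variables.*

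Lemma 3 corresponds to the rule that keeps every active set. We seek the smallest admissible path-based rule.

## A Further Admissible Pruning Rule

If the head falls into two parts, then one of them can be frozen. The proof is a hybrid argument, in the spirit of the reduction of experiments to test paths in circuit learning (Angluin et al. 2009). The added concern here is to preserve AC2(c).

**Theorem 5** *If $x\propto y$, then there is a canonical witness whose active set has a connected head.*

**Proof** Choose a canonical witness $\mathbf w$ whose active set $\mathbf A$ is as small as possible. Suppose its head is the disjoint union of nonempty sets $\mathbf K_1,\mathbf K_2$ with no edge between them. Each $\mathbf K_i$ contains the inputs of its members. The head does not contain $Y$, since it would then be all of $\mathbf A\setminus\{X\}$, which is connected through $Y$.

Let $\mathbf K_3$ be the rest of $\mathbf A\setminus\{X\}$. No member of $\mathbf K_3$ is a child of $X$. Under $\mathbf w$, therefore, $Y$ is a function $g(\mathbf k_1,\mathbf k_2,\mathbf Z_3)$ of the values of $\mathbf K_1$ and $\mathbf K_2$ and of the restored set $\mathbf Z_3\subseteq\mathbf K_3$.

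For $i=1,2$, let $\mathbf k_i'$ be the value of $\mathbf K_i$ in the $x'$-run. Let $\mathbf k_i(\mathbf Z_i)$ be its value in the $x$-run with $\mathbf Z_i\subseteq\mathbf K_i$ restored. Additional interventions outside $\mathbf K_i$ do not change these values. Since $\mathbf w$ is a witness,

$$g(\mathbf k_1',\mathbf k_2',\emptyset)\ne y,\qquad g(\mathbf k_1(\mathbf Z_1),\mathbf k_2(\mathbf Z_2),\mathbf Z_3)=y\quad\text{for all }\mathbf Z_1,\mathbf Z_2,\mathbf Z_3 .$$

If $g(\mathbf k_1',\mathbf k_2(\mathbf Z_2),\mathbf Z_3)=y$ for all $\mathbf Z_2,\mathbf Z_3$, then adding $\mathbf K_1=\mathbf k_1'$ to $\mathbf w$ gives a witness.

Otherwise, choose $\mathbf Z_2,\mathbf Z_3$ with $g(\mathbf k_1',\mathbf k_2(\mathbf Z_2),\mathbf Z_3)\ne y$. Add to $\mathbf w$ the setting $\mathbf K_2=\mathbf k_2(\mathbf Z_2)$ and the actual values of $\mathbf Z_3$. This choice ensures AC2(a), and the second displayed relation gives AC2(b) and (c).

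In both cases we have a witness with a smaller active set. By Lemma 3, this contradicts the choice of $\mathbf w$. ∎

**Example** Suppose $X$ reaches $Y$ through $m$ parallel intermediate variables. Theorem 5 reduces the number of active sets from $2^m-1$ to $m$.

The surviving sets can be generated without visiting the others.

**Theorem 6** *The active sets with connected head can be listed with polynomial delay, by backtracking in any variable order.*

**Proof** Given a set $\mathbf B$ of variables and a child $R\in\mathbf B$ of $X$, repeat the following steps until nothing changes.

1. Delete from $\mathbf B$ the variables on no path from $X$ to $Y$ inside $\mathbf B$. Fail if $R$ is deleted.
2. Delete the components of the head of $\mathbf B$ that do not contain $R$.

If this succeeds, the result is active and has a connected head.

We claim that every active $\mathbf A$ with connected head and $R\in\mathbf A\subseteq\mathbf B$ survives. This is clear for step 1. Suppose step 2 deletes $V\in\mathbf A$. A path from $X$ to $V$ inside $\mathbf A$ passes first through a child $R'$ of $X$, which lies in the same deleted component as $V$. But the head of $\mathbf A$ connects $R'$ to $R$ and is contained in the head of $\mathbf B$. This is a contradiction.

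Thus the procedure finds the unique maximal such $\mathbf A$, if there is one. By trying every $R$, we can test in polynomial time whether given decisions to include and exclude variables extend to an active set with connected head. A backtracking search using this test has no dead ends. ∎

## No Path-Based Rule Prunes More

We now show that any active set with connected head can be the only one that works. The main idea is to use AC2(c) as a probe. We restore a variable near $X$, and the model raises an alarm if one of its descendants fails to respond.

Our constructions share a convention. Given an active set $\mathbf A$, call the variables outside it *bystanders*. A bystander has domain $\{0,1,2\}$, or any larger domain. Its equation returns 1 if some parent differs from the actual value that we designate for that parent, and 0 otherwise. So it depends on all its parents, has actual value 0, and equals 2 only when fixed at 2. Unless stated otherwise, $X$ has domain $\{0,1\}$ and an equation of the same kind, with $x=0$ and $x'=1$.

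A variable in $\mathbf A\setminus\{X\}$ is *enabled* when all its side parents equal 2. It is a *starter* if it has no inputs. Every starter is a child of $X$. In this section, ancestors and descendants are taken inside $\mathbf A\setminus\{X\}$.

**Lemma 7** *Let $\mathbf A$ be an active set of $G$ with connected head and $s$ starters. Suppose every starter, and every child of a starter in $\mathbf A$, has a side parent. Then there is a causal world with network $G$ and domains of size at most $s+5$ in which:*

*(a) Setting all of $\partial\mathbf A$ to 2 is a witness.*

*(b) Every witness sets all of $\partial\mathbf A$ to 2 and fixes no member of $\mathbf A$.*

**Proof** Each $V\in\mathbf A\setminus\{X\}$ computes a *signal*, which is one of $0,\alpha,\beta,\mu,\eta$, or $\beta_P$ for a starter $P$. Informally, $\alpha$ reports $X=1$, $\beta$ reports $X=0$, and $\mu$ reports a mixture. The signal $\beta_P$ reports that $P$ was restored, and $\eta$ is the alarm.

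For $V\ne Y$, the value of $V$ is its signal. The value of $Y$ is 1 if its signal is $\alpha$, $\mu$ or $\eta$, and 0 otherwise.

A starter $P$ computes its signal from this table.

| | $X=0$ | $X=1$ |
|---|---|---|
| enabled | $\beta$ | $\alpha$ |
| not enabled | $\beta_P$ | $0$ |

Any other $V$ uses the first applicable line below.

1. Output 0 if any of the following holds:
   - $V$ is not enabled;
   - some input is 0;
   - the inputs include $\beta_P$ and $\beta_Q$ with $P\ne Q$;
   - some input is $\alpha$ or $\mu$, and another is $\eta$ or some $\beta_P$.
2. Output 0 if $V$ is a child of $X$, $X=1$, and some input is not $\alpha$.
3. Output $\alpha$ if all inputs are $\alpha$.
4. Output $\mu$ if some input is $\alpha$ or $\mu$.
5. Output $\eta$ if some input is $\eta$, or if one input is $\beta_P$ while another input, which is a descendant of $P$, is $\beta$.
6. Output $\beta_P$ if some input is $\beta_P$.
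7. Output $\beta$.

The network is exactly $G$. Indeed, an enabled variable outputs $\alpha$ when $X=1$ and all its inputs are $\alpha$, and changing any input or side parent to 0 then makes it output 0. A starter depends on $X$ by the table. Any other child of $X$ in $\mathbf A$, when enabled and with all inputs $\mu$, outputs $\mu$ for $X=0$ and 0 for $X=1$. For $V=Y$, each of these changes also alters the value.

In the actual world no variable with a side parent is enabled. So each starter $P$ has signal $\beta_P$, the children of starters have signal 0, and by line 1 so do all other non-starters. In particular $y=0$.

*Proof of (a).* In the $x'$-run every signal is $\alpha$, so $Y=1$. Now consider the $x$-run with an arbitrary set restored, which we may assume omits $Y$. By induction in topological order, each $V\in\mathbf A\setminus\{X\}$ is in one of three cases:

- its signal is 0;
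- its signal is $\beta$, and no restored starter is an ancestor of $V$;
- its signal is $\beta_P$, and $P$ is the only restored starter that is an ancestor of $V$.

This is immediate for starters and for restored variables. For any other variable, the induction hypothesis excludes lines 2–5. If line 1 does not apply, then line 6 or 7 gives the stated signal. Hence $Y=0$.

*Proof of (b).* Let $\mathbf w$ be a witness. Call $V\in\mathbf A\setminus\{X\}$ *open* if it has a path to $Y$ inside $\mathbf A\setminus\mathbf W$. The signal 0 propagates along such paths, so no open variable has signal 0 in the $x'$-run. Every open variable is therefore enabled, which means that $\mathbf w$ fixes its side parents at 2.

Call an open variable *live* if it can be reached from $X$ through open variables. The parents of an open variable that is not live are fixed, or are themselves open and not live. So its value depends neither on $X$ nor on the restoration of live variables. In particular $Y$ is live.

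Call a non-live input of a live variable a *constant*. A constant is fixed or open, so its value also depends neither on $X$ nor on the restoration of live variables.

*Step 1: Every constant equals $\beta$.* First consider the $x'$-run, where no live signal is 0. A live child of $X$ has all inputs $\alpha$ by line 2, and it outputs $\alpha$. Every other live variable has a live input. By induction that input is $\alpha$ or $\mu$, so the variable outputs $\alpha$ or $\mu$. By line 1, its remaining inputs lie in $\{\alpha,\mu,\beta\}$. Thus every constant lies in $\{\alpha,\mu,\beta\}$.

It follows by induction that in the $x$-run all live signals lie in $\{\alpha,\mu,\beta\}$, and lines 1 and 2 never apply to a live variable. If a constant were $\alpha$ or $\mu$, lines 3 and 4 would carry one of these signals along a live path to $Y$. This would violate AC2(b).

*Step 2: If a child $R$ of $X$ is live, then so are all its ancestors.* Otherwise take a path to $R$ from a non-live ancestor. The last non-live variable on it is a constant, and equals $\beta$. Since a non-starter outputs $\alpha$ only through line 3, no later variable on the path outputs $\alpha$ in the $x'$-run. But Step 1 showed that $R$ does.

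*Step 3: If a starter $P$ is live, then so are all its descendants.* Otherwise take a path in $\mathbf A$ from a non-live descendant of $P$ to $Y$, and let $U$ be its last non-live variable. Then $U$ is a constant and a descendant of $P$.

Consider the $x$-run with only $P$ restored. All constants are $\beta$, so all live signals lie in $\{\beta,\beta_P,\eta\}$, and lines 1–4 never apply to a live variable. Along a live path from $P$ to $Y$, every signal is $\beta_P$ or $\eta$. The path from $U$ to $Y$ consists of descendants of $P$, so by line 5 every signal on it is $\beta$ or $\eta$. Since $Y$ lies on both paths, its signal is $\eta$. This violates AC2(c).

*Step 4: All of $\mathbf A\setminus\{X\}$ is live.* Let $\mathbf C$ be the set of ancestors of live children of $X$. It is a nonempty subset of the head, it contains the inputs of its members, and by Step 2 its members are live.

If $\mathbf C$ is not the whole head, connectivity gives an edge $U\to V$ with $U\in\mathbf C$ and $V$ in the head but outside $\mathbf C$. Choose a starter $P$ that is an ancestor of $U$, and a child $R$ of $X$ that is a descendant of $V$. Then $P\in\mathbf C$ is live, so $R$ is live by Step 3. Hence $V\in\mathbf C$, a contradiction.

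Thus the whole head is live, including every starter. Step 3 now makes every member of $\mathbf A\setminus\{X\}$ live. None of them is fixed, and all their side parents are fixed at 2. ∎

**Theorem 8** *The rule that keeps exactly the active sets with connected head is path-based and admissible. Moreover:*

*(a) Every admissible path-based rule keeps all these sets, on every network.*

*(b) Every admissible rule keeps all these sets on each network in which the on-path children and grandchildren of $X$ have off-path parents.*

**Proof** The rule is path-based by definition, and admissible by Theorem 5. An off-path parent lies outside every active set. So under the hypothesis of (b), Lemma 7 applies to each $\mathbf A$ with connected head, and yields a world with $x\propto y$ in which every witness has active set $\mathbf A$.

For (a), add a new root with an edge to every on-path variable other than $X$. This leaves the output of a path-based rule unchanged, and (b) applies to the new network. ∎

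The values on the boundary cannot be pruned either. By renaming the values of the bystanders, any assignment to $\partial\mathbf A$ can be made the required one in Lemma 7.

**Example** Some hypothesis is needed in (b). Let the entire network have edges $X\to T$, $T\to U$, $T\to V$, $U\to Y$ and $V\to Y$. The full active set has connected head $\{T\}$, and it belongs only to the empty contingency. Suppose that contingency is a witness, with $(U,V)$ moving from its actual value $(u,v)$ to $(u',v')$. If the equation for $Y$ returns $y$ at $(u',v)$, then $U=u'$ is a witness. If it does not, then $V=v$ is a witness. So a rule that knows there are no other variables may drop the full set. Once $T$, $U$ and $V$ acquire off-path parents, it may not.

## Checking AC2(c)

Fix a canonical contingency with active set $\mathbf A$. Only sets $\mathbf Z'\subseteq\mathbf A\setminus\{X,Y\}$ need to be restored. The *core* of $\mathbf Z'$ consists of the members that have a path to $Y$ inside $\mathbf A$ meeting $\mathbf Z'$ nowhere else. Restoring a set has the same effect on $Y$ as restoring its core. Call a set *irredundant* if it equals its core.

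Theorems 12 and 13 of (Hopkins 2002), with paths through $\mathbf W$ counted as blocked, reduce AC2(c) to the irredundant sets. These are analogues of the minimal intervention sets of (Lee & Bareinboim 2018) and the irreducible sets studied in (Witter et al. 2026). We show that each of these tests is needed.

**Theorem 9** *Suppose every on-path variable of $G$ other than $X$ has an off-path parent. Let $\mathbf A$ be active, and let $\mathbf Z\subseteq\mathbf A\setminus\{X,Y\}$ be irredundant. There is a world with network $G$ and domains of size at most 4, and a canonical contingency $\mathbf w$ with active set $\mathbf A$, such that:*

*(a) $\mathbf w$ satisfies AC2(a).*

*(b) For $\mathbf Z'\subseteq\mathbf A\setminus\{X,Y\}$ with actual value $\mathbf z'$, we have $Y_{x\mathbf w\mathbf z'}\ne y$ iff $\mathbf Z'$ has core $\mathbf Z$.*

*(c) $X=x$ is not an actual cause of $Y=y$.*

**Proof** Let $\mathbf O$ be the set of variables in $\mathbf A\setminus\{X\}$ with a path to $Y$ inside $\mathbf A\setminus\mathbf Z$. The inputs of members of $\mathbf O$ lie in $\mathbf O\cup\mathbf Z$. By irredundancy, each member of $\mathbf Z$ is such an input.

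A set $\mathbf Z'$ has core $\mathbf Z$ iff $\mathbf Z\subseteq\mathbf Z'$ and $\mathbf Z'\cap\mathbf O=\emptyset$. Indeed, under these conditions members of $\mathbf Z$ reach $Y$ through $\mathbf O$, and all other members of $\mathbf Z'$ are blocked by $\mathbf Z$. Conversely, if $\mathbf Z'$ meets $\mathbf O$, follow a path inside $\mathbf O$ from a member of $\mathbf Z'$ to $Y$. The last member of $\mathbf Z'$ on it belongs to the core but not to $\mathbf Z$.

Treat $X$ and the bystanders as before. Each $V\in\mathbf A\setminus\{X\}$ computes two bits $(e,f)$. The bit $e$ is the disjunction of the $e$-bits of its parents in $\mathbf A$, where the $e$-bit of $X$ is its value. If $V$ is not enabled, then $f=0$. If it is enabled, then:

- for $V\in\mathbf Z$, we set $f=1-e$;
- for $V\in\mathbf O$, we set $f=1$ iff all inputs in $\mathbf O$ have $f=1$ and all inputs in $\mathbf Z$ have $f=0$;
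- for any other $V$, we set $f=1$.

The value of $V\ne Y$ is $(e,f)$, and the value of $Y$ is $(e\wedge f,f)$. Each variable depends on its parents in $\mathbf A$ through $e$, and on its side parents through $f$. All these variables have actual value $(0,0)$, so $Y\ne y$ iff its $f$-bit is 1.

Let $\mathbf w$ set $\partial\mathbf A$ to 2. In the $x'$-run all $e$-bits are 1. So $f=0$ on $\mathbf Z$ and $f=1$ on $\mathbf O$, which proves (a). In the $x$-run with $\mathbf Z'$ restored, all $e$-bits are 0. Then $Y$ has $f=1$ iff all of $\mathbf Z$ and none of $\mathbf O$ is restored, which proves (b).

For (c), suppose there is a witness, fixing a set $\mathbf W$. Let $\mathbf O'$ consist of the variables with a path to $Y$ inside $\mathbf O\setminus\mathbf W$. In the $x'$-run they all have $f=1$. Hence their side parents are fixed at 2, their fixed inputs in $\mathbf O$ have $f=1$, and their fixed inputs in $\mathbf Z$ have $f=0$. In the $x$-run with $\mathbf Z\setminus\mathbf W$ restored, their remaining inputs in $\mathbf Z$ also have $f=0$. By induction all of $\mathbf O'$, including $Y$, has $f=1$. This violates AC2(c). ∎

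A checker that omits all sets with core $\mathbf Z$ accepts $\mathbf w$, and so reports a cause that does not exist. Adding a root as in Theorem 8 extends this conclusion to any choice of tests based only on the on-path subnetwork.

## The Size of the Intervention-Proving Search

Now let there be $N$ variables, each with domain $\{0,\dots,c-1\}$ and at most $k$ parents, where $c,k\ge2$. Put

$$\gamma=(c+1)^k-c^k .$$

Let $S$ be the set of interventions, which may fix $X$ or $Y$, such that:

1. $Y\ne y$ under the intervention.
2. Every path from a root to $Y$ contains a fixed variable.
3. Every fixed variable has a path to $Y$ containing no other fixed variable.

By Lemmas 7–9 and Theorem 11 of (Hopkins 2002), IP generates the members of $S$ once each, stopping early only if it finds a witness. Here $S$ is taken in the projection to the on-path variables and the parents of those other than $X$. Projection increases neither $N$ nor $k$.

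We use the following case of the generalized Hölder inequality of (Finner 1992). Let $f_1,\dots,f_r$ be nonnegative functions of independent random variables, where each random variable is an argument of at most $k$ of the functions. Then

$$E\Big[\prod_j f_j\Big]\le\prod_j E[f_j^k]^{1/k}.$$

Inequalities of this kind are a standard tool for counting in graphs of bounded degree; see, e.g., (Kahn 2001).

**Theorem 10** *The number of canonical contingencies is at most $(c+1)(\gamma+1)^{(N-1)/k}$, and $|S|$ is at most this bound plus $c-1$.*

**Proof** Call a set $\mathbf A$ *rooted* if it contains $Y$ and each other member has a child in $\mathbf A$. Let $b(\mathbf A)$ count the variables outside $\mathbf A$ with a child in $\mathbf A$, and put

$$\Phi=\sum_{\mathbf A\text{ rooted}}c^{\,b(\mathbf A)}.$$

At most $c-1$ members of $S$ fix $Y$. For any other member, the variables with a path to $Y$ containing no fixed variable form a rooted set. By condition 3, the fixed variables are exactly those counted by $b$. Hence $|S|\le\Phi+c-1$. Likewise, once the edges into $X$ are deleted, every active set is rooted with $b(\mathbf A)=|\partial\mathbf A|$. So it suffices to bound $\Phi$ for an arbitrary network with at most $k$ parents per variable.

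For $V\ne Y$, let $f_V(\mathbf A)$ be 1 if $V$ has a child in $\mathbf A$, and $1/c$ otherwise. For rooted $\mathbf A$,

$$c^{\,b(\mathbf A)}=c^{\,N-|\mathbf A|}\prod_{V\ne Y}f_V(\mathbf A).$$

Place each variable in $\mathbf A$ independently with probability $1/(c+1)$. Extending the sum to all sets gives $\Phi\le(c+1)^N E[\prod_V f_V]$.

The membership of a variable affects only the functions of its parents, so Finner's inequality applies. Put $\rho=c/(c+1)$ and

$$h(d)=1-\rho^{d}(1-c^{-k}).$$

If $V$ has $d_V$ children, then $E[f_V^k]=h(d_V)$. The function $\ln h$ is increasing and concave for $d\ge0$. Since the network has a root, $\sum_{V\ne Y}d_V\le k(N-1)$. Jensen's inequality therefore gives

$$\Phi\le(c+1)^N\,h(k)^{(N-1)/k}.$$

Finally, $h(k)=(\gamma+1)/(c+1)^k$. ∎

For the lower bounds, let $L_{k,m}$, $m\ge1$, be the following network. It has layers $\mathbf B_0,\dots,\mathbf B_m$ of $k$ variables each, followed by $Y$. Each variable has the entire preceding layer as its parents, and $X\in\mathbf B_0$. Thus $N=k(m+1)+1$, and projection deletes nothing. Note that $\gamma$ counts the ways to assign values to a proper subset of a layer.

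**Theorem 11** *For $c,k\ge2$, there is a world with network $L_{k,m}$ on which IP generates at least $\gamma^{m-1}=\gamma^{(N-1)/k-2}$ nodes.*

**Proof** Let all roots be 0. A variable in $\mathbf B_1$ equals 0 if $X\ne0$, and otherwise equals the maximum of the other roots. Each later variable equals the maximum of its parents. All actual values are 0.

Under any contingency, setting $X\ne0$ has the same effect on $Y$ as keeping $X=0$ and restoring the unfixed members of $\mathbf B_1$. So no witness exists, and IP generates all of $S$.

Fix all of $\mathbf B_0$, with $X=1$. Fix exactly one member of $\mathbf B_m$, at 1. In each of the $m-1$ layers between, assign arbitrary values to an arbitrary proper subset. This gives $\gamma^{m-1}$ members of $S$. ∎

**Example** The algorithm comparison in (Hopkins 2002) uses $c=k=3$, so $\gamma=37$. The worst-case growth rate of IP then lies between $3.332$ and $3.362$ per variable, against $4$ for brute force. In general, IP saves an exponential factor for every fixed $k$, but its rate tends to $c+1$ as $k$ grows.

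The world in Theorem 11 is hard only for a particular algorithm. The next result applies to every search that chooses its candidates without reading the equations.

**Theorem 12** *Let $c\ge3$ and $k\ge2$. At least $\gamma^{m-1}$ contingencies on $L_{k,m}$ are each the unique witness in some world with that network and domain size $c$. Hence any list of candidates that depends only on the network and the domains, and contains a witness whenever one exists, has at least $\gamma^{m-1}$ entries.*

**Proof** Let $\mathbf A_0=\{X\}$, let $\mathbf A_1\subseteq\mathbf B_1$ be a singleton, and let $\mathbf A_i\subseteq\mathbf B_i$ be nonempty for $2\le i\le m$. With $Y$, these form an active set $\mathbf A$ whose boundary consists of all other variables. There are at least $\gamma^{m-1}$ choices of $\mathbf A$ together with an assignment $\mathbf w$ to $\partial\mathbf A$. Fix one. After renaming values, we may assume that $\mathbf w$ is identically 2.

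Make the variables outside $\mathbf A$ bystanders, and let $X$ be the constant 0. Call layer $i\ge1$ *narrow* if $|\mathbf A_i|=1$, and *wide* otherwise. The values of a layer determine its *state*. The state is *off* if some bystander in the layer differs from 2. Otherwise:

- Layer 0 has state $\beta$ if $X=0$, and $\alpha$ if not.
- A narrow layer has state $\beta$ if its active variable is 1, $\alpha$ if it is 2, and $\beta'$ otherwise.
- A wide layer is off if some active variable lies outside $\{1,2\}$. If none does, its state is $\beta$ when all are 1, $\beta'$ when all are 2, and $\alpha$ when both values occur.

The equations of $\mathbf A_i$ depend only on the state of layer $i-1$.

| state of layer $i-1$ | $\beta$ | $\beta'$ | $\alpha$ | off |
|---|---|---|---|---|
| layer $i$ narrow | 1 | 0 | 2 | 0 |
| layer $i$ wide | all 1 | all 2 | first 1, the rest 2 | all 0 |

Let $Y=1$ if layer $m$ has state $\alpha$, and $Y=0$ otherwise.

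Since $k\ge2$, an all-zero layer is off, so all actual values are 0. Every edge is a real dependence. An active variable in layer $i$ outputs 1 after state $\beta$. Changing any one parent other than $X$ to 0, or changing $X$ to 1, alters that output. Similarly, changing any one variable of layer $m$ to 0 destroys state $\alpha$.

The contingency $\mathbf w$ is a witness. With $X=1$ every state is $\alpha$. With $X=0$, induction shows that no state is $\alpha$, whatever is restored.

Now consider any witness. Suppose some bystander is not fixed at 2, and take the last layer containing one. That layer is off in both the $x$-run and the $x'$-run. All later bystanders are fixed, so the two runs agree on all later layers and on $Y$. This is impossible. Hence every bystander is fixed at 2. Consequently, when no later variable is restored, the state of any one layer determines $Y$.

Suppose the witness also fixes an active variable, and let $i$ be the first layer where this happens. It cannot fix all of $\mathbf A_i$, so layer $i$ is wide and $i\ge2$. In the $x$-run, the unfixed members of $\mathbf A_i$ are all 1. If we also restore the active variable of the last narrow layer before $i$, they are all 2. Compare these two runs with the $x'$-run, according to the values fixed in $\mathbf A_i$.

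- If the fixed values include one outside $\{1,2\}$, or include both 1 and 2, then layer $i$ has the same state in all three runs.
- If they are all 1, the two runs give states $\beta$ and $\alpha$.
- If they are all 2, the two runs give states $\alpha$ and $\beta'$.

In the $x'$-run the unfixed members of $\mathbf A_i$ lie in $\{1,2\}$. So in every case, the state of layer $i$ in the $x'$-run also occurs in one of the other two runs. Then AC2(b) and (c) contradict AC2(a). Therefore $\mathbf w$ is the only witness. ∎

## Restricted Forms

In binary worlds the search for $\mathbf Z$ can be eliminated (Eiter & Lukasiewicz 2002), and the construction of Theorem 12 is unavailable. A similar bound still holds, at the cost of one parent per variable.

**Theorem 13** *Let $k\ge3$ and $m\ge1$. There is a network with $N=(k-1)m+2$ variables and at most $k$ parents per variable, on which $(3^{k-1}-2^{k-1})^{m-1}$ contingencies are each the unique witness in some binary world.*

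**Proof** Take layers $\mathbf B_1,\dots,\mathbf B_m$ of size $k-1$, and $\mathbf B_{m+1}=\{Y\}$. Each of these variables has as parents $X$ and the preceding layer, if any. Let $\mathbf A_1=\mathbf B_1$ and $\mathbf A_{m+1}=\{Y\}$. For $2\le i\le m$, choose a nonempty $\mathbf A_i\subseteq\mathbf B_i$ and an assignment to $\mathbf B_i\setminus\mathbf A_i$. These assignments form $\mathbf w$, and there are $(3^{k-1}-2^{k-1})^{m-1}$ choices. Let $\mathbf a_i$ be the value of $\mathbf B_i$ that is 1 on $\mathbf A_i$ and agrees with $\mathbf w$ elsewhere.

Let $X$ be the constant 0, and let the members of $\mathbf B_1$ copy $X$. For $V\in\mathbf B_{i+1}$ with $i\ge1$, use the following equations.

| | $X=0$ | $X=1$ |
|---|---|---|
| $V\in\mathbf A_{i+1}$ | disjunction of $\mathbf A_i$ | 1 iff $\mathbf B_i=\mathbf a_i$ |
| $V\notin\mathbf A_{i+1}$ | disjunction of $\mathbf B_i$ | $1-\mathbf w(V)$ |

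All actual values are 0. Since $|\mathbf B_i|\ge2$, each equation depends on all its parents. Under $\mathbf w$, every $\mathbf A_i$ is identically 1 when $X=1$. It is identically 0 when $X=0$, whatever is restored. So $\mathbf w$ is a witness.

For any witness, we show by backward induction that the members of $\mathbf A_i$ are 0 in the $x$-run and 1 in the $x'$-run, and hence are unfixed. This holds for $Y$. If it holds for $\mathbf A_{i+1}$, the first row of the table forces $\mathbf A_i$ to be 0 in the $x$-run and $\mathbf B_i=\mathbf a_i$ in the $x'$-run. This completes the induction. By the second row, a variable $V\in\mathbf B_i\setminus\mathbf A_i$ equals $\mathbf w(V)$ in the $x'$-run only if it is fixed there. So the witness is $\mathbf w$. ∎

## Conclusions

For the original Halpern–Pearl definition over arbitrary finite domains, we have determined how much can be pruned by inspecting the paths from cause to effect. The search for $\mathbf w$ needs exactly the active sets with connected head, and the search for $\mathbf Z$ needs exactly the irredundant sets. We have also located the worst-case growth rate of IP between $\gamma^{1/k}$ and $(\gamma+1)^{1/k}$. For $c\ge3$, no choice of candidates from the network and domains alone achieves a rate below $\gamma^{1/k}$.

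These bounds do not restrict other algorithms that exploit the equations. For instance, the layered networks of Theorem 12 are tractable for fixed $c$ and $k$ by the method of (Eiter & Lukasiewicz 2006). We leave open the exact growth rate within the interval above. We also leave open the optimal rule when it may use small domain sizes or the absence of off-path parents.
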